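# The Auxiliary Memory of Weighted Reservoir Sampling

Claude

*Autonomous unpublished manuscript*

We ask how much a reservoir algorithm has to remember besides the sample itself. The algorithm maintains an ordered sample of size $n$, drawn without replacement according to arbitrary positive weights, from a stream of unknown length at most $N$. It may inspect the weights of the new item and of the items it holds, and nothing else about them. We count only the memory carried from one item to the next.

For $N\ge 3n$ and $\delta\le 1/100$ we give an exact algorithm that, at any given time and with probability at least $1-\delta$, carries
$$\log_2\Big(n\log\frac Nn+\log\frac1\delta\,\log\frac N\delta\Big)+O(1)$$
bits, whatever the range and precision of the weights. We prove that this is optimal up to the additive constant, even among algorithms that are allowed an error $\delta$ in total variation. For fixed $\delta$, the $n$ real auxiliary values of the usual algorithm can therefore be replaced by $\log_2n+\log_2\log(N/n)+O(1)$ bits in total.

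## 1. Introduction

A reservoir algorithm reads a stream once and always holds a valid random sample of the items read so far. To decide whether the next item should enter, it needs some information about the items it has discarded. In the uniform case this is usually their number, see [Knu81], [Vit85].

For items with weights $f(i)>0$, Kolonko and Wäsch [KW06] use two other kinds of information. Their algorithm WRS gives item $i$ an exponential auxiliary value with parameter $f(i)$ and stores the $n$ smallest values with their items; an equivalent method is given in [ES06]. For $n=1$, their algorithm WSS dispenses with auxiliary values and stores the total weight, as in [Cha82]. Both carry real numbers from step to step. Since the probability of a selection depends on the exact total weight, it may seem that at least one real number is indispensable.

In this paper we show that it is not, and we determine how much memory is needed. We assume that the weights of the items in the reservoir can be read again. Exact real arithmetic may be used while an item is processed, and only what is kept afterwards is counted. This is the natural measure when many reservoirs share one processor. It is also the measure advocated for approximate counters in [NY22].

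The exact algorithms known to us keep auxiliary values, counters or sums of weights. Cascade sampling [BOV15] needs no auxiliary values for any $n$, but it keeps exact sums. The samplers of [PW24] keep $2n$ words. For one uniformly chosen item, [BIJK14] uses $O(\log(N/\varepsilon))$ bits, where $\varepsilon$ is a failure probability. Closest to our work is [GS09], where the approximate counter of Morris [Mor78] replaces the exact one. This gives a single, *approximately* uniform item with doubly logarithmic memory. For approximate counting itself, [NY22] determines the number of bits up to a constant factor. We know of no earlier exact sampler with doubly logarithmic auxiliary memory, and of no matching lower bound for sampling.

Our algorithm WRS-LM (WRS with Little Memory) keeps two integers. The first encodes the threshold of WRS rounded up to a power of two, much as in adaptive sampling [Fla90]. The second counts the near misses below this rounded threshold. Given these integers and the reservoir, the auxiliary values have a distribution that does not depend on the discarded items. They can therefore be forgotten after each step and drawn afresh when needed, without any error.

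The lower bound has three parts. The first two hold already for equal weights and measure the cost of the sample size and of the accuracy. The third, of order $\log^2(1/\delta)$ states, is caused by the weights.

The paper is organized as follows. Section 2 defines the model and states the main theorem. Section 3 presents WRS-LM, and Section 4 bounds its memory. The lower bounds are proved in Section 5. Section 6 gives a simpler and faster algorithm for samples of size one. A lemma on rational approximation is proved in Appendix A.

## 2. Reservoir Algorithms and Their Memory

The items $1,2,\dots$ arrive in this order, and $F(t):=f(1)+\dots+f(t)$. Logarithms are natural unless a base is given. The letters $c,C$ denote positive absolute constants that may change from line to line. We have not tried to optimize them.

### 2.1. Sampling without replacement

As in [KW06], the required sample $X=(X_1,\dots,X_n)$ from the first $t\ge n$ items has the distribution
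$$\mathbf P\big(X=(i_1,\dots,i_n)\big)=\prod_{m=1}^n\frac{f(i_m)}{F(t)-f(i_1)-\dots-f(i_{m-1})}\tag{1}$$
for distinct $i_1,\dots,i_n\le t$.

### 2.2. Auxiliary memory

After $t\ge n$ items, a *reservoir algorithm* holds an ordered list $Y_t$ of $n$ distinct items and a *state* $Z_t\in\{1,2,\dots\}$. The order of $Y_n$ and the state $Z_n$ are drawn with a distribution that depends on the first $n$ weights.

When a further item arrives, the algorithm chooses at random a new state, one of the $n+1$ available items to be discarded, and an order for the others. The distribution of this choice may be any function of the present state, the list of weights in the reservoir and the new weight. In particular, the algorithm has no free clock and cannot read the index of an item.

We speak of an *$(N,\delta,S)$-algorithm* if, for all positive weights and all $n\le t\le N$,

* the distribution of $Y_t$ is within total variation distance $\delta$ of (1), and
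* $\mathbf P(Z_t>S)\le\delta$.

The algorithm is *exact* if $Y_t$ always has distribution (1). The definition covers approximate algorithms with only $S$ states, as well as exact algorithms whose state fits into $\lceil\log_2S\rceil$ bits with probability $1-\delta$. Put
$$\ell:=\log\frac1\delta,\qquad \Psi:=n\log\frac Nn+\ell\,\log\frac N\delta .$$

**Theorem 2.1.** *Let $n\ge1$, $N\ge3n$ and $0<\delta\le1/100$.*

*(a) There is an exact $(N,\delta,S)$-algorithm with $S\le C\Psi$.*

*(b) Every $(N,\delta,S)$-algorithm has $S\ge c\Psi$.*

## 3. An Algorithm without Stored Auxiliary Values

### 3.1. The rounded threshold and the near misses

Give each item $i$ an independent Poisson process $\Pi_i$ of rate $f(i)$ on $(0,\infty)$. Its first point $V_i$ has the exponential distribution $\exp(f(i))$. Among the first $t$ items, let $X_1,\dots,X_n$ be those with the smallest first points $v_1<\dots<v_n$. By [KW06], Theorem 3.1, this list $X$ has distribution (1).

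For $x>0$, let $\operatorname{up}(x)$ be the smallest number $2^j\ge x$ with $j\in\mathbb Z$. Put $r:=\operatorname{up}(v_n)$, so that $r/2<v_n\le r$. Let $U$ be the set of all points in $(0,r]$ of the processes of the $t-n$ items outside $X$. These *near misses* lie in $(v_n,r]$, and one item may contribute several of them. Put $K:=|U|$.

### 3.2. Algorithm WRS-LM

Between two items, the algorithm in Figure 1 keeps only the reservoir `Res` and the pair $(r,K)$. It obtains auxiliary values from the procedure in Figure 2. There, $f_1,\dots,f_n$ are the weights in the reservoir, and `Random()` is uniform on $(0,1)$.

```
(Step 1:)
draw an exp(f(i))-distributed value for each of the first n items
put these items into Res, ordered by their values v[1] < ... < v[n]
r := up(v[n]);  K := 0;  forget v
(Step 2:)
WHILE NOT EOF()
    read item i and draw an exp(f(i))-distributed value V
    IF V <= r THEN
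        v := RESTORE(r, K)
        U := K independent uniform points in (v[n], r]
        insert item i with value V into the ordered list (Res, v)
        remove the item j with the largest value u from the list
        add u and a Poisson process of rate f(j) on (u, r] to U
        r := up(v[n]);  K := number of points of U that are <= r
        forget v and U
    ENDIF
ENDWHILE
```
Figure 1: **Algorithm WRS-LM**

```
REPEAT
    rho := (1/Random() - 1)/r;  v[0] := 0
    FOR m = 1 TO n DO
        v[m] := v[m-1] + an exp(rho + f_m + ... + f_n)-distributed number
    ENDFOR
UNTIL up(v[n]) = r AND a Poisson(rho*(r - v[n]))-distributed number equals K
RETURN v
```
Figure 2: **Procedure RESTORE**

Thus RESTORE guesses the total weight of the discarded items and repeats the experiment until the stored pair is reproduced. The guess affects the running time but not the distribution of the result.

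**Theorem 3.1.** *For all positive weights and all $t\ge n$, the triple $(\mathtt{Res},r,K)$ of WRS-LM after $t$ items has the same distribution as the triple $(X,r,K)$ of Section 3.1. In particular, WRS-LM is exact.*

The proof uses the following lemma. Part (a) is a standard property of exponential auxiliary values, see e.g. [CK08]. Part (b) is what allows the total weight to be forgotten.

**Lemma 3.2.** *Condition on $X=(i_1,\dots,i_n)$, and put $f_m:=f(i_m)$, $R:=F(t)-f_1-\dots-f_n$ and $v_0:=0$.*

*(a) The spacings $v_m-v_{m-1}$ are independent and $\exp(R+f_m+\dots+f_n)$-distributed. Given $v$, the points of the items outside $X$ form a Poisson process of rate $R$ on $(v_n,\infty)$.*

*(b) Given also $r$ and $K$, the vector $v$ has a density proportional to*
$$g(v):=(r-v_n)^K\prod_{m=1}^n e^{-f_mv_m}\quad\text{on }\{0<v_1<\dots<v_n,\ r/2<v_n\le r\}.$$
*Given $v$ as well, $U$ consists of $K$ independent uniform points in $(v_n,r]$.*

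*(c) RESTORE terminates almost surely, and its output has a density proportional to $g$.*

*Proof.* The processes of the items other than $i_1,\dots,i_n$ superpose to a Poisson process of rate $R$, which must have no point in $(0,v_n]$. Hence
$$\mathbf P\big(X=(i_1,\dots,i_n),\ v\in dv\big)=e^{-Rv_n}\prod_{m=1}^nf_me^{-f_mv_m}\,dv .$$
Writing the exponent in terms of the spacings gives (a). Multiplying by the Poisson probability of $K$ points in $(v_n,r]$ gives
$$f_1\cdots f_n\,\frac{e^{-Rr}R^K}{K!}\;g(v)\,dv ,$$
with $0^0=1$. The factor in front of $g$ does not depend on $v$, and (b) follows.

By the same computation, a trial of RESTORE with guess $\rho>0$ ends successfully in $dv$ with probability
$$\prod_{m=1}^n(\rho+f_m+\dots+f_n)\,\frac{e^{-\rho r}\rho^K}{K!}\;g(v)\,dv .\tag{2}$$
For every $\rho$ this is a positive multiple of $g$, which proves (c). □

*Proof of Theorem 3.1.* We use induction on $t$. The case $t=n$ is clear.

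Suppose the claim holds for $t$. We may imagine that $v$ and $U$ are restored even if $V>r$, since they are then forgotten unused. By Lemma 3.2, the restored configuration has the distribution of $(X,v,U)$ at time $t$.

It remains to see how $(X,v,U)$ changes when $\Pi_{t+1}$ is added. If $V_{t+1}>r$, nothing changes. Otherwise, the item $j$ with first point $u=\max(v_n,V_{t+1})$ joins the items outside the sample. The new rounded threshold is at most $r$, so only $U$ and the points of $\Pi_j$ in $[u,r]$ can become near misses.

For fixed $X$, the configuration $(X,v,U)$ and $V_{t+1}$ involve only the first points of the items $X_1,\dots,X_n$ and $t+1$. Given these data, the points of $\Pi_j$ after $u$ therefore form a Poisson process of rate $f(j)$. This is the update performed in Figure 1. □

## 4. The Memory of Algorithm WRS-LM

The exponent of $r$ can be arbitrarily large in absolute value, as the weights are unrestricted. We therefore encode $r$ relative to the weights in the reservoir. Using the last item as the only reference would give $O((n+\ell)\log(N/\delta))$ states. To reach $\Psi$, we use the fact that a large $K$ forces many auxiliary values to be comparable to $r$. The items with these values form a more accurate reference.

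**Theorem 4.1.** *Let $N\ge3n$ and $0<\delta\le1/100$. To each list of weights $(f_1,\dots,f_n)$ one can assign a set $\mathcal L(f_1,\dots,f_n)$ of at most $C\Psi$ pairs such that, for all positive weights and all $n\le t\le N$,*
$$\mathbf P\big((r,K)\notin\mathcal L(f(X_1),\dots,f(X_n))\big)\le\delta .$$

*Proof.* Put $\lambda:=\ell+3$, and let $k_0$ be the power of two with $\lambda\le k_0<2\lambda$. Let $\mathcal K:=\{k_0,2k_0,4k_0,\dots\}$, and let $w_k:=f_{n-k+1}+\dots+f_n$ be the weight of the last $k$ items. The set $\mathcal L$ consists of the pairs with
$$K\le11k_0\quad\text{and}\quad \frac1{Ne^{\lambda}}\le rw_1\le Ne^\lambda,\tag{3}$$
together with the pairs that satisfy, for some $k\in\mathcal K$ with $k\le n$,
$$K\le11k\quad\text{and}\quad\frac{k}{22N}\le\frac{rw_k}{k}\le\frac{22N}{k}.\tag{4}$$
Since $r$ is a power of two and $k\log(22N/k)$ increases for $k\le N$,
$$|\mathcal L|\le C\lambda(\lambda+\log N)+C\sum_{j\ge0}\frac n{2^j}\log\frac{22\cdot2^jN}{n}\le C\Psi .$$

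The variables $E_i:=f(i)V_i$, $i\le t$, are independent and $\exp(1)$-distributed. We consider three kinds of events.

(i) All $E_i$ lie between $1/(Ne^\lambda)$ and $\log(Ne^\lambda)$. This fails with probability at most $2e^{-\lambda}$.

(ii) For $k\in\mathcal K$ with $k\le n$: every sum of $k$ of the $E_i$ lies between $k^2/(e^3N)$ and $2k\log(2e^2N/k)$. There are at most $(eN/k)^k$ such sums. Each is below $x$ with probability at most $(ex/k)^k$, and above $x$ with probability at most $2^ke^{-x/2}$. So the event fails with probability at most $2e^{-k}$.

(iii) For $k\in\mathcal K$: the items outside $X$ have at most $11k$ points in
$$\big(v_n,\ v_n+2(v_n-v_{n-2k})\big],$$
where $v_m:=0$ for $m\le0$. Call the number of these points $K_k$. By Lemma 3.2(a), all spacings have parameters at least $R$, so
$$\mathbf E\big[(5/4)^{K_k}\mid X\big]=\mathbf E\big[e^{R(v_n-v_{n-2k})/2}\mid X\big]\le4^k .$$
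The event thus fails with probability at most $4^k(4/5)^{11k}\le e^{-k}$.

The total failure probability is at most $2e^{-\lambda}+3\sum_{k\in\mathcal K}e^{-k}\le8e^{-\lambda}\le\delta$. Assume that all these events occur.

Let $k$ be the largest of $1,2,4,\dots$ with $k\le n$ and $v_{n-k+1}>r/4$. It exists because $v_n>r/2$. By maximality, $v_{n-2k'}\le r/4$ for every $k'\ge k$. Hence $2(v_n-v_{n-2k'})>r/2>r-v_n$, which gives $K\le K_{k'}$.

If $k<k_0$, then $K\le K_{k_0}\le11k_0$. Moreover, $rw_1$ lies between $E_{X_n}$ and $2E_{X_n}$, so (3) follows from (i).

If $k\ge k_0$, then $K\le11k$. The last $k$ auxiliary values lie in $(r/4,r]$, so $rw_k$ lies between $E_{X_{n-k+1}}+\dots+E_{X_n}$ and four times this sum. Now (4) follows from (ii), since $e^3\le22$ and $8\log(2e^2x)\le22x$ for $x\ge1$. □

*Proof of Theorem 2.1(a).* For each list of weights, number all pairs $(r,K)$ by $1,2,\dots$, beginning with those in $\mathcal L$. Let the state of WRS-LM be the number of its pair. It can be decoded from the weights in the reservoir. Now apply Theorems 3.1 and 4.1. □

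Only this numbering depends on $N$ and $\delta$. The sample remains exact on streams of any length.

If a hard bound on the memory is wanted, apply Theorem 4.1 with $\delta/N$ and freeze the algorithm when its pair leaves $\mathcal L$. This gives error at most $\delta$ with $O(n\log(N/n)+\log^2(N/\delta))$ states.

WRS-LM saves memory at the expense of time, because RESTORE may need many trials. We make no claim about its running time beyond almost sure termination.

## 5. Lower Bounds

In Sections 5.1–5.3 we consider only the stream with $f\equiv1$. The states then form a time-homogeneous Markov chain. We call the algorithm *regular* if this chain has a finite state set $E=\{1,\dots,M\}$, $M\ge S$, and a transition matrix $P$ with positive entries.

On this stream, any $(N,\delta,S)$-algorithm can be made regular at the cost of doubling $\delta$. Choose $M$ so large that the state exceeds $M$ by time $N$ with probability at most $\delta/2$, and replace larger states by $M$. Then, at each step and with probability $\delta/(2N)$, replace the new state by a uniform element of $E$. Up to time $N$, the run changes with probability at most $\delta$.

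### 5.1. Stopping the stream at a random time

Consider a regular algorithm. Call the states $1,\dots,S$ *small*, and write $z_k:=Z_{n-1+k}$ for $k\ge1$. For $\theta>0$, toss at each $k$ an independent coin with head probability $\theta/(1+\theta)$. Define

* $\zeta_0$, the time of the first head;
* $\zeta$, the time of the first head that falls while the state is small;
* $\zeta'$, the number of $k\le\zeta$ for which $z_k$ is small.

Then $\mathbf P_\theta(\zeta_0>k)=\mathbf P_\theta(\zeta'>k)=(1+\theta)^{-k}$. The time $\zeta_0$ is independent of the algorithm, and $\zeta=\zeta_0$ whenever $z_{\zeta_0}$ is small.

Let $\Gamma$ be the loop erasure of $(z_1,\dots,z_\zeta)$. It starts at $z_1$, each of its states is followed by the state entered after the last visit to it, and it ends at $z_\zeta$.

Let $\Delta$ be the diagonal matrix with entries $1$ at the small states and $0$ elsewhere. Put
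$$A(\theta):=\det(\theta\Delta+I-P).$$
For a path $\gamma=(\gamma_1,\dots,\gamma_m)$ of distinct states, let $A_\gamma(\theta)$ be this determinant with the rows and columns of $\gamma$ deleted. Put $w(\gamma):=\mathbf P(z_1=\gamma_1)\prod_{j<m}P(\gamma_j,\gamma_{j+1})$.

The next lemma is the loop decomposition that underlies Wilson's algorithm [Wil96], with killing restricted to the small states. For related determinant formulas see [AG18].

**Lemma 5.1.** *(a) $A$ and $A_\gamma$ are nonzero polynomials of degree at most $S$ with nonnegative coefficients.*

*(b) If $\gamma$ ends in a small state, then $\mathbf P_\theta(\Gamma=\gamma)=\theta\,w(\gamma)A_\gamma(\theta)/A(\theta)$.*

*(c) Given $\Gamma=\gamma$, the pair $(\zeta,\zeta')$ is distributed as $(m,m')$ plus the sum of the points $(x,x')$ of a Poisson process with a finite intensity measure $\nu$ on $\{x\ge x'\ge0\}$. Here $m'$ is the number of small states on $\gamma$.*

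*Proof.* Each coefficient is a sum of principal minors of $I-P$. These are nonnegative, being limits as $q\uparrow1$ of the positive principal minors of $I-qP$. Only $S$ diagonal entries contain $\theta$. With $W:=(I+\theta\Delta)^{-1}$, the matrix $PW$ has spectral radius below $1$, and
$$(\theta\Delta+I-P)^{-1}=\sum_{k\ge0}W(PW)^k .$$
The same holds for all principal submatrices, so the polynomials are nonzero. This proves (a).

A given path that ends in a small state is the stopped path with probability $\theta(1+\theta)^{-\zeta'}$ times its probability under the chain. It has loop erasure $\gamma$ exactly if it arises by inserting, at each $\gamma_j$, a loop that avoids $\gamma_1,\dots,\gamma_{j-1}$. This representation is unique, and the probability factorizes over the loops.

By the series above, the loops at $\gamma_j$ contribute the $(\gamma_j,\gamma_j)$ entry of the inverse of the submatrix of $\theta\Delta+I-P$ on $E\setminus\{\gamma_1,\dots,\gamma_{j-1}\}$. By Cramer's rule, the product of these entries telescopes to $A_\gamma/A$. This proves (b).

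The factorization also shows that the loops are independent given $\gamma$, and that each consists of a geometric number of independent, identically distributed excursions. The geometric distribution on $\{0,1,\dots\}$ is compound Poisson, and (c) follows. □

Write $A(\theta)=\sum_ja_j\theta^j$, and let $J$ be a random variable with $\mathbf P_\theta(J=j)=a_j\theta^j/A(\theta)$. Define
$$\kappa(\theta):=\frac{\theta A'(\theta)}{A(\theta)}=\mathbf E_\theta J .$$
Then $0\le\kappa\le S$, and $\kappa$ is nondecreasing because $\theta\kappa'(\theta)=\operatorname{Var}_\theta J$. For the same reason, $\kappa_\gamma:=\theta A_\gamma'/A_\gamma$ is nondecreasing. We show that $\kappa$ must increase by a certain amount on each time scale. These amounts add up even if the algorithm reuses its states on different scales.

### 5.2. The cost of the sample size

A sample of size $n$ reveals the length of the stream up to a relative error of order $1/\sqrt n$, so the state must do so too. Aldous and Shepp [AS87] showed that the absorption time of a continuous-time chain needs order $n$ states to be this precise. The following proof obtains a bound of that kind from the state at a given time, and on all scales together.

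**Theorem 5.2.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, $N\ge3n$ and $\delta\le1/50$, every regular $(N,\delta,S)$-algorithm for $f\equiv1$ has $S\ge c\,n\log(N/n)$.*

*Proof.* Fix an integer $y$ with $n\le y\le N/3$, and put $h:=900y/\sqrt n$ and $\theta_0:=100/y$.

*Step 1: the state locates the time.* Let $1\le k\le y$ and $t=n-1+k$, so that $t+y\le3y\le N$. Let $H$ be the number of items in $Y_{t+y}$ that arrived after time $t$. Under (1), $H$ is hypergeometric with mean $ny/(t+y)$ and variance at most $n/4$. Hence
$$\mathbf P\Big(\Big|\frac Hn-\frac y{t+y}\Big|>\frac{10}{\sqrt n}\Big)\le\frac1{400}+\delta .$$
The distribution of $H/n$ given $Z_t=s$ does not depend on $t$. Let $\eta(s)$ be a median of it, and put
$$I(s):=\Big\{1\le k\le y:\ \Big|\eta(s)-\frac y{n-1+k+y}\Big|\le\frac{10}{\sqrt n}\Big\}.$$
If $k\notin I(s)$, the deviation above has conditional probability at least $1/2$ given $z_k=s$. Thus $\mathbf P(k\notin I(z_k))\le1/200+2\delta$. The function $k\mapsto y/(n-1+k+y)$ has slope at least $1/(9y)$ in absolute value, so $I(s)$ has diameter at most $h/5$.

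Under $\mathbf P_{\theta_0}$, each of the events $\zeta_0>y$ and $\zeta'<y/10^4$ has probability at most $1/100$. Conditioning on $\zeta_0$, we see that
$$\zeta\in I(z_\zeta)\quad\text{and}\quad\zeta'\ge y/10^4\tag{5}$$
fails with probability at most $2/100+\delta+1/200+2\delta<1/10$. Fix a path $\gamma$ such that (5) has conditional probability at least $9/10$ given $\Gamma=\gamma$. Let $m'$ and $\nu$ be as in Lemma 5.1(c) for this $\gamma$ and $\theta_0$.

*Step 2: the loops are short.* The path $\gamma$ determines $z_\zeta$. So for $|\omega|\le2/h$,
$$\exp\Big(-\int(1-\cos\omega x)\,d\nu\Big)=\big|\mathbf E_{\theta_0}[e^{\mathrm i\omega\zeta}\mid\gamma]\big|\ge0.9\cos(0.2)-0.1>e^{-1/4}.$$
Average the integral over $0\le\omega\le2/h$, and use $1-\frac{\sin2u}{2u}\ge\frac12\min(u^2,1)$ and $x'\le x$. This gives
$$\int\min(x'^2/h^2,1)\,d\nu\le\tfrac12 .\tag{6}$$

Put $\mu:=m'+\int_{x'\le h}x'\,d\nu$. With probability at least $e^{-1/2}$, there is no Poisson point with $x'>h$. Independently, by Markov's inequality, the rest of $\zeta'$ is at most $2\mu$ with probability at least $1/2$. Since $e^{-1/2}/2>1/10$, comparison with (5) yields
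$$\mu\ge y/20000 .$$

*Step 3: $\kappa$ increases.* For $\theta>\theta_0$, put $b:=\log\frac{1+\theta}{1+\theta_0}$. Passing from $\theta_0$ to $\theta$ multiplies the probability of a stopped path by $(\theta/\theta_0)e^{-b\zeta'}$. By Lemma 5.1(b) and (c), $A_\gamma(\theta)/A(\theta)$ is therefore a constant multiple of
$$\mathbf E_{\theta_0}[e^{-b\zeta'}\mid\gamma]=\exp\Big(-bm'-\int(1-e^{-bx'})\,d\nu\Big).$$
Logarithmic differentiation gives
$$\kappa(\theta)-\kappa_\gamma(\theta)=\frac\theta{1+\theta}\,\mu(b),\qquad\mu(b):=m'+\int x'e^{-bx'}d\nu .\tag{7}$$
Splitting the integral at $h$ and using (6), we get $|\mu(b)-\mu|\le bh^2+1/b$.

Take $\theta_2:=\varepsilon n/y$ and $\theta_1:=\theta_2/8$, with an absolute constant $\varepsilon\le1$, so that $\theta_2\le1$. If $n\ge1600/\varepsilon$, then $\theta_1\ge2\theta_0$, and both corresponding values of $b$ lie in $[\theta_1/4,\theta_2]$. For these values,
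$$bh^2+\frac1b\le\Big(900^2\varepsilon+\frac{32}{\varepsilon n}\Big)y\le\frac\mu2 ,$$
provided that $\varepsilon$ is small enough and then $n_0$ is large enough. As $\kappa_\gamma$ is nondecreasing, (7) gives
$$\kappa\Big(\frac{\varepsilon n}{y}\Big)-\kappa\Big(\frac{\varepsilon n}{8y}\Big)\ge\frac{\theta_2}2\cdot\frac\mu2-\frac{\theta_2}8\cdot\frac{3\mu}2=\frac{\theta_2\mu}{16}\ge cn .$$
The function $\kappa$ does not depend on $y$. Summing over $y=n,8n,64n,\dots\le N/3$ and using $0\le\kappa\le S$ proves the theorem. □

### 5.3. The cost of accuracy

**Theorem 5.3.** *Let $N\ge3n$ and $0<\delta\le1/50$. Every regular $(N,\delta,S)$-algorithm for $f\equiv1$ has*
$$S\ge c\,\ell\,\log\frac N{1200\,n\ell}.$$

We use the following lemma. It is an elementary form of the classical fact that rational approximations to Markov functions converge at most geometrically, cf. [Gon78].

**Lemma 5.4.** *There is an absolute constant $C_0$ with the following property. Let $\varphi\ge0$ be bounded with compact support in $[0,\infty)$, let $\varphi\ge1/3$ on $[0,1]$, and put*
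$$G(z):=\int_0^\infty\frac{z}{z+\xi}\,\varphi(\xi)\,d\xi .$$
*Let $p,q$ be real polynomials of degree at most $m$, where $m\ge1$ and $q\ne0$ has nonnegative coefficients. Then $\max_{[1,2]}|G-p/q|\ge e^{-C_0m}$.*

(For a proof, see Appendix A.)

*Proof of Theorem 5.3.* We may assume that $L:=\log(N/(1200n\ell))$ is positive. Put $\sigma:=3S/L$. We have to show that $\sigma\ge c\ell$.

*Step 1: a scale on which $\kappa$ grows slowly.* The function $u\mapsto\kappa(e^u)$ is nondecreasing with total increase at most $S$. By the one-dimensional Hardy–Littlewood maximal inequality, the points at which some difference quotient of this function exceeds $\sigma$ form a set of measure at most $2S/\sigma<L$. Hence there is a $\theta_0$ between $12\ell/N$ and $1/(100n)$ with
$$|\kappa(\theta_0e^u)-\kappa(\theta_0)|\le\sigma|u|\qquad\text{for all real }u.\tag{8}$$
Put $y:=\lfloor1/\theta_0\rfloor$. Then $100n\le y\le N/3$ and $0.99\le\theta_0y\le1$.

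*Step 2: a function that the algorithm must approximate.* Let $\beta(s)$ be the probability that, $y$ steps after state $s$, the first position holds one of these last $y$ items. For $k\le N/3$, the mean of $\beta(z_k)$ is within $\delta$ of $y/(n-1+k+y)$. Define
$$Q(\theta):=\mathbf E_\theta\,\beta(z_\zeta),\qquad Q_0(\theta):=\mathbf E_\theta\,\frac y{n-1+\zeta_0+y}.$$
Conditioning on $\zeta_0$ gives, for $\theta_0\le\theta\le1$,
$$|Q(\theta)-Q_0(\theta)|\le2\delta+(1+\theta)^{-\lfloor N/3\rfloor}\le2\delta+e^{-\theta N/12}\le3\delta .\tag{9}$$
By Lemma 5.1, the polynomials $\theta w(\gamma)A_\gamma(\theta)$, taken over the paths $\gamma$ ending in a small state, have nonnegative coefficients and sum to $A(\theta)$. Therefore $Q(\theta)=\mathbf E_\theta\,\chi_J$ for numbers $\chi_j\in[0,1]$ that do not depend on $\theta$.

*Step 3: $\sigma\ge c$.* We have $Q_0(\theta_0)\le1-\frac12\mathbf P_{\theta_0}(\zeta_0>y)\le1-\frac1{2e}<0.82$. Jensen's inequality gives $Q_0(100\theta_0)\ge0.97$. So by (9), $Q$ changes by at least $0.03$ between these two points.

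On the other hand, $|\theta Q'(\theta)|=|\operatorname{Cov}_\theta(\chi_J,J)|\le\sqrt{\theta\kappa'(\theta)}$. By the Cauchy–Schwarz inequality and (8), the change is at most $\sqrt\sigma\log100$. Thus $\sigma\ge c$.

*Step 4: $\ell\le C(\sigma+1)$.* Put $J_0:=J-\kappa(\theta_0)$. Integrating (8) gives $\mathbf E_{\theta_0}e^{uJ_0}\le e^{\sigma u^2/2}$ for all real $u$. For $1\le z\le2$, the density of the distribution of $J$ under $\theta_0z$ with respect to that under $\theta_0$ is $z^{J}/\mathbf E_{\theta_0}z^J\le z^{J_0}\le e^{|J_0|}$. With $C_1:=2C_0+2$ and $d:=\lceil(C_1+1)^2(\sigma+1)\rceil$, it follows that
$$\mathbf P_{\theta_0z}(|J_0|>d)\le e^{-C_1d}\,\mathbf E_{\theta_0}e^{(C_1+1)|J_0|}\le2e^{-C_1d+d/2}\le\tfrac12e^{-2C_0d}.\tag{10}$$

The conditional mean $\mathbf E_{\theta_0z}[\chi_J\mid |J_0|\le d]$ differs from $Q(\theta_0z)$ by at most the probability in (10). After a power of $z$ is cancelled, it is a quotient $p(z)/q(z)$ as in Lemma 5.4, with $m=2d$.

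Finally, $\mathbf E_\theta\,x^{\zeta_0}=\theta x/(1+\theta-x)$ gives
$$Q_0(\theta)=\int_0^1y\,x^{n-1+y}\,\frac{\theta}{\theta+1-x}\,dx .$$
Substituting $x=1-\theta_0\xi$ shows that $Q_0(\theta_0z)=G(z)$, with $\varphi(\xi)=\theta_0y(1-\theta_0\xi)^{n-1+y}$ on $[0,1/\theta_0]$. On $[0,1]$ we have $\varphi\ge0.99e^{-1.03}>1/3$. Lemma 5.4, (9) and (10) now yield $3\delta\ge\frac12e^{-2C_0d}$, so $\ell\le C(\sigma+1)$.

Together with Step 3, this gives $\sigma\ge c\ell$. □

### 5.4. The cost of the weights

For equal weights, a counter with $N$ states is enough however small $\delta$ is. For general weights this fails already on very short streams. The proof bounds the smallest singular value of a Cauchy matrix from below; upper bounds for singular values of such matrices are treated in [BT17].

**Theorem 5.5.** *If $N\ge n+2$ and $0<\delta<1$, every $(N,\delta,S)$-algorithm has $S\ge\lfloor\ell/13\rfloor^2$. In particular, no algorithm with finitely many states is exact for all positive weights.*

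*Proof.* Let $a:=\lfloor\ell/13\rfloor\ge1$ and $x_j:=e^{j/a}$ for $1\le j\le a^2$. Consider the streams with the weights
$$B,\dots,B,\quad1,\quad x_i-\tfrac12,\quad x_j-\tfrac12 ,$$
where $B$ occurs $n-1$ times. Choose $B$ so large that, for all $i,j$ and for $t=n+1$ and $t=n+2$, the first $n-1$ items fill the first $n-1$ positions under (1) with probability at least $1-\delta$. The probability that the algorithm holds item $n$ at time $n+2$ is then within $2\delta$ of
$$T_{ij}:=\frac1{x_i+x_j}.$$

Let $\alpha_{is}$ be the probability that, at time $n+1$, the first $n-1$ items fill the first $n-1$ positions, item $n$ is last, and the state is $s$. Let $\beta_{sj}$ be the probability that, in state $s$ with weights $(B,\dots,B,1)$, the last item is kept when the weight $x_j-\frac12$ arrives.

At time $n+1$, the first $n-1$ positions are filled otherwise with probability at most $2\delta$, and the state exceeds $S$ with probability at most $\delta$. Hence
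$$\Big|T_{ij}-\sum_{s\le S}\alpha_{is}\beta_{sj}\Big|\le5\delta .$$
So $T$ is within $5\delta a^2$, in operator norm, of a matrix of rank at most $S$.

Now $T_{ij}=\frac12(x_ix_j)^{-1/2}\operatorname{sech}\frac{i-j}{2a}$, and $\operatorname{sech}(u/2)=\int_{\mathbb R}e^{\mathrm iu\xi}\operatorname{sech}(\pi\xi)\,d\xi$. For a real unit vector $g$, restriction to $|\xi|\le\pi a$ and Parseval's identity give
$$g^{\mathsf T}Tg=\frac12\int_{\mathbb R}\Big|\sum_j\frac{g_j}{\sqrt{x_j}}e^{\mathrm ij\xi/a}\Big|^2\operatorname{sech}(\pi\xi)\,d\xi\ge\pi a\,e^{-\pi^2a}\sum_j\frac{g_j^2}{x_j}\ge e^{-11a}.$$
Since $5\delta a^2\le5a^2e^{-13a}<e^{-11a}$, the approximating matrix is nonsingular. Thus $S\ge a^2$. □

### 5.5. Combining the bounds

*Proof of Theorem 2.1(b).* Replacing $\delta$ by $2\delta$ changes $\Psi$ by a bounded factor and makes Theorems 5.2, 5.3 and 5.5 applicable. Since $S\ge1$, Theorem 5.5 gives $\ell^2\le CS$. With Theorem 5.3 and $\ell\log n\le\ell^2+n$, we obtain
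$$\ell\log N=\ell\log\frac N{1200n\ell}+\ell\log(1200\ell)+\ell\log n\le CS+n .$$
If $n\ge n_0$, Theorem 5.2 gives $n\le n\log(N/n)\le CS$. If $n<n_0$, then $n\le n_0S$ and $n\log(N/n)\le n_0\,\ell\log N$. In both cases,
$$\Psi=n\log(N/n)+\ell\log N+\ell^2\le CS .\qquad\square$$

## 6. Drawing Samples of Size One

For $n=1$ there is no need to restore anything. Let $K$ now count the points of *all* processes $\Pi_i$ in $(r/2,r]$, which is the first dyadic interval that contains a point. The algorithm in Figure 3 applies the selection rule of WSS to these counts in place of the weights.

```
r := infinity;  K := 0
WHILE NOT EOF()
    read item i and draw an exp(f(i))-distributed value V
    IF up(V) < r THEN r := up(V);  K := 0 ENDIF
    IF V <= r THEN
        k := 1 + a Poisson(f(i)*(r - V))-distributed number
        K := K + k
        IF K*Random() < k THEN Res := i ENDIF
    ENDIF
ENDWHILE
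```
Figure 3: **Algorithm WSS-LM**

**Theorem 6.1.** *WSS-LM is exact and takes a constant expected number of real operations per item. For $N\ge3$ and $0<\delta\le1/100$, its pairs can be numbered, relative to the weight of the item held, so that it is an $(N,\delta,S)$-algorithm with $S\le C\ell\log(N/\delta)$.*

*Proof.* Let $k_i$ be the number of points of $\Pi_i$ in $(r/2,r]$. Given $r$ and all $k_i$, these points are independent and uniform, so $X_1=i$ with probability $k_i/K$.

The algorithm simulates $r$ and the $k_i$. Given them, it holds an item $i$ with $k_i>0$ with probability
$$\frac{k_i}{k_1+\dots+k_i}\prod_{j>i}\frac{k_1+\dots+k_{j-1}}{k_1+\dots+k_j}=\frac{k_i}K .$$
Thus $(\mathtt{Res},r,K)$ has the distribution of $(X_1,r,K)$.

The number $K-1$ is at most the number of points in $(v_1,2v_1]$, so $\mathbf P(K>k)\le2^{-k}$. With event (i) of Section 4, it follows that (3) holds with probability at least $1-\delta$. There are at most $C\ell\log(N/\delta)$ such pairs.

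Finally, the mean of the Poisson variable is at most $f(i)V$, which has expectation $1$. This gives the time bound. □

We leave open whether, for general $n$, the memory bound of Theorem 2.1 can be attained together with the running time of WRS.

## APPENDIX

## A. RATIONAL APPROXIMATION

*Proof of Lemma 5.4.* Normalize $q(1)=1$, so that $1\le q\le2^m$ on $[1,2]$. Let $\varepsilon$ be the maximal error, and put $\Phi:=q^2G-pq$. Then $|\Phi|\le4^m\varepsilon$ on $[1,2]$.

Let $k:=2m+1$, and let $D$ be the divided difference of $\Phi$ at the points $z_j=1+j/k$, $0\le j\le k$. The formula for equally spaced points gives
$$|D|\le\frac{2^kk^k}{k!}\,4^m\varepsilon\le(2e)^k4^m\varepsilon .\tag{11}$$

As a function of $z$, the quotient $zq(z)^2/(z+\xi)$ is a polynomial of degree at most $2m$, minus $\xi q(-\xi)^2/(z+\xi)$. The divided difference annihilates polynomials of degree at most $2m$, including $pq$. Since $k$ is odd, it maps $1/(z+\xi)$ to $-1/\prod_j(z_j+\xi)$. Therefore
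$$D=\int_0^\infty\frac{\xi\,q(-\xi)^2\,\varphi(\xi)}{\prod_{j=0}^k(z_j+\xi)}\,d\xi\ \ge\ \frac1{6\cdot3^{k+1}}\int_{-1}^{-1/2}q(z)^2\,dz .\tag{12}$$

Expand $q$ in the Legendre polynomials $P_j(4z+3)$, which are orthogonal on $[-1,-1/2]$. The Cauchy–Schwarz inequality and $P_j(7)\le14^j$ give
$$1=q(1)^2\le2(m+1)^2\,196^m\int_{-1}^{-1/2}q(z)^2\,dz .$$
Together with (11) and (12), this yields $\varepsilon\ge e^{-C_0m}$. □

## References

[AG18] L. Avena and A. Gaudillière. Two applications of random spanning forests. *Journal of Theoretical Probability*, 31:1975–2004, 2018.

[AS87] D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 3(3):467–473, 1987.

[BIJK14] A. Bhattacharya, D. Issac, R. Jaiswal, and A. Kumar. Sampling in space restricted settings. arXiv:1407.1689, 2014.

[BOV15] V. Braverman, R. Ostrovsky, and G. Vorsanger. Weighted sampling without replacement from data streams. *Information Processing Letters*, 115(12):923–926, 2015.

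[BT17] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38(4):1227–1248, 2017.

[Cha82] M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika*, 69(3):653–656, 1982.

[CK08] E. Cohen and H. Kaplan. Tighter estimation using bottom k sketches. *Proceedings of the VLDB Endowment*, 1(1):213–224, 2008.

[ES06] P. S. Efraimidis and P. G. Spirakis. Weighted random sampling with a reservoir. *Information Processing Letters*, 97(5):181–185, 2006.

[Fla90] P. Flajolet. On adaptive sampling. *Computing*, 43:391–400, 1990.

[Gon78] A. A. Gonchar. On the speed of rational approximation of some analytic functions. *Mathematics of the USSR-Sbornik*, 34(2):131–145, 1978.

[GS09] A. Gronemeier and M. Sauerhoff. Applying approximate counting for computing the frequency moments of long data streams. *Theory of Computing Systems*, 44(3):332–348, 2009.

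[Knu81] D. E. Knuth. *Seminumerical Algorithms*, volume 2 of *The Art of Computer Programming*. Addison-Wesley, 2nd edition, 1981.

[KW06] M. Kolonko and D. Wäsch. Sequential reservoir sampling with a nonuniform distribution. *ACM Transactions on Mathematical Software*, 32(2):257–273, 2006.

[Mor78] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21(10):840–842, 1978.

[NY22] J. Nelson and H. Yu. Optimal bounds for approximate counting. In *Proceedings of PODS*, 2022. arXiv:2010.02116.

[PW24] S. Pettie and D. Wang. Universal perfect samplers for incremental streams. arXiv:2407.04931, 2024.

[Vit85] J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11(1):37–57, 1985.

[Wil96] D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *Proceedings of STOC*, pages 296–303, 1996.
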